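\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[british]{babel}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Alt}{\mathscr{A}_{q,t}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bE}{\boldsymbol{E}}

\title{Complementary Weights of Dual Codes in the Skew Rank Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MacWilliams identity determines the weight distribution of a maximum skew rank distance (MSRD) code because many weights are missing from the code and from its dual. In this paper we ask how many weights, and which ones, can be missing for an arbitrary linear code of $t\times t$ skew-symmetric matrices over $\mathbb{F}_q$. Let $n=\lfloor t/2\rfloor$. We prove that for every $w\in\{1,\ldots,n\}$, either the code has a word of skew rank $w$ or its dual has a word of skew rank $n+1-w$, and we bound the number of such words from below. Hence the numbers of nonzero weights of a code and of its dual add up to at least $n$. We then study equality by a $p$-adic method. A nontrivial linear code of rate other than $1/2$ attains the bound if and only if either $t$ is odd and the code is MSRD, or $t$ is even and the code or its dual consists of all matrices annihilating a fixed nonzero vector. The restriction on the rate is not needed when $t\equiv2,3\pmod 4$, nor when $t$ is even and $q\geq4^{t^2}$. Any further example must be formally self-dual, and we leave open whether one exists.
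\end{abstract}

\section{Introduction}

Much of the structure of an error correcting code can be read from the list of weights that occur in it. Delsarte \cite{DelsarteFour} singled out four parameters: the minimum distances $d$ and $d'$ of a linear code and its dual, and their numbers $s$ and $s'$ of nonzero weights. Each missing weight removes one unknown from the MacWilliams identity, so the identity is most powerful when $s+s'$ is small. In the Hamming metric this sum can be far below the length. It equals $8$ for the binary Golay code of length $24$ \cite{MS}.

Codes of $t\times t$ skew-symmetric matrices over $\mathbb{F}_q$ were studied by Delsarte and Goethals \cite{DG}. The weight of a matrix is half its rank, and so is at most $n=\lfloor t/2\rfloor$. Building on the work of Gadouleau and Yan for the rank metric \cite{GY}, Friedlander, Bouganis and Gadouleau \cite{FBG} wrote the MacWilliams identity for these codes as a functional transform and derived its binomial moments. They applied the moments to maximum skew rank distance (MSRD) codes, for which the smallest weights of the code and of its dual, $n$ in total, are missing. It is natural to ask how far this application can be taken. Can more than $n$ weights be missing, and can $n$ weights be missing in some other pattern?

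The earlier results that we know of mostly concern the smallest and largest weights. In any metric scheme $s'\geq\lfloor(d-1)/2\rfloor$ \cite{DelsarteThesis}. For the rank metric, Ravagnani \cite{RavDuality} related the extreme ranks of a code to those of its dual, and de la Cruz, Gorla, L\'opez and Ravagnani \cite{CGLR} determined the distribution when $d+d'\geq n+1$. Gow \cite{Gow} bounded the dimension of spaces of forms with few ranks. Santonastaso \cite{San} recently proved Cooperstein's conjecture, which implies that there are no nontrivial linear MSRD codes when $t$ is even.

In this paper we first prove that weight $w$ cannot be missing from a code while weight $n+1-w$ is missing from its dual (Theorem \ref{thm:comp}). This recalls Wei's duality for generalised weights \cite{Wei}\cite{RavWeights}, but it concerns the weights of individual codewords. It gives the sharp bounds $s+s'\geq n$ and $s'\geq d-1$.

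Most of the paper is devoted to the nontrivial linear codes with $s+s'=n$. Theorem \ref{thm:comp} leaves $2^n-2$ possible patterns of weights for them. We show that, unless the code is formally self-dual, it is MSRD when $t$ is odd, and it or its dual consists of all matrices annihilating a fixed vector when $t$ is even (Theorem \ref{thm:main}). This is a complete classification over every finite field when $t\equiv2,3\pmod4$. We also complete it when $t\equiv0\pmod 4$ and $q\geq4^{t^2}$. The main idea is that the pattern of weights determines the size of the code, which must be a power of $q$. We compute the size $p$-adically with enough precision to see when this fails.

The paper is organised in the following way. Section \ref{sec:prelims} fixes the notation and states the results that we quote. The lower bound is proved in Section \ref{sec:bound}. Section \ref{sec:padic} finds the dimension of a code attaining it. Section \ref{sec:one} treats the case where the code or its dual has minimum distance one, and Section \ref{sec:two} treats the remaining case. The classification is assembled in Section \ref{sec:class}.

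We do not know whether there are formally self-dual examples beyond those above. Example \ref{ex:formal} shows that the MacWilliams identity alone cannot exclude them.

\section{Preliminaries}\label{sec:prelims}

\subsection{Codes in the Skew Rank Metric}

Let $q$ be a power of a prime $p$, let $t\geq2$ and let $V=\mathbb{F}_q^t$. We write $\Alt$ for the space of $t\times t$ skew-symmetric matrices over $\mathbb{F}_q$ with zero diagonal. Throughout,
\begin{equation}
n=\left\lfloor\frac t2\right\rfloor,\qquad m=\frac{t(t-1)}{2n},\qquad b=q^2,\qquad Q=q^m,\qquad \varepsilon=\frac{Q}{b^{n-1}}.
\end{equation}
Thus $|\Alt|=Q^n$, and $\varepsilon$ is $q$ for even $t$ and $q^3$ for odd $t$.

The \textbf{\textit{skew rank}}, or \textbf{\textit{weight}}, of $\bA\in\Alt$ is half its rank, and its \textbf{\textit{support}} is its column space. The matrices of weight one are the $u\wedge x=ux^T-xu^T$ with $u,x\in V$ independent. A \textbf{\textit{linear code}} is an $\mathbb{F}_q$-subspace $\CC$ of $\Alt$, and its \textbf{\textit{rate}} is $\dim\CC/(mn)$. It is \textbf{\textit{nontrivial}} if it is neither $\{0\}$ nor $\Alt$. Its \textbf{\textit{dual}} $\CC^\perp$ is taken with respect to
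\begin{equation}
\langle\bA,\bE\rangle=\sum_{i<j}a_{ij}e_{ij},\qquad\text{so that}\qquad\langle\bA,u\wedge x\rangle=u^T\bA x.
\end{equation}

\begin{note}
For odd $q$ this gives the same dual as the form $Tr(\bA^T\bE)$ used in \cite{FBG}. For even $q$ the trace form vanishes on $\Alt$, and the MacWilliams identity holds for the form above.
\end{note}

\begin{defn}
Let $c_i$ be the number of words of weight $i$ in $\CC$. The \textbf{\textit{weight set}} of $\CC$ is $S=\{w\geq1:c_w\neq0\}$. We put $s=|S|$ and, if $\CC\neq\{0\}$, $d=\min S$. A prime always denotes the corresponding object for $\CC^\perp$, and never a derivative. The code is \textbf{\textit{formally self-dual}} if $c_i=c_i'$ for all $i$.
\end{defn}

\subsection{Gaussian Coefficients and Moments}

For integers $y,\varphi\geq0$ we write
\begin{equation}
\gb{y}{\varphi}=\prod_{i=0}^{\varphi-1}\frac{b^y-b^i}{b^\varphi-b^i},\qquad
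[y]=\frac{b^y-1}{b-1},\qquad (b)_\varphi=\prod_{i=1}^{\varphi}(1-b^i),\qquad\sigma_\varphi=\frac{\varphi(\varphi-1)}2.
\end{equation}
The Gaussian coefficient vanishes for $y<\varphi$. For $y\geq\varphi$ it is at least $b^{\varphi(y-\varphi)}$ and, since $b\geq4$, less than $2b^{\varphi(y-\varphi)}$.

\begin{defn}
For $0\leq\varphi\leq n$, the \textbf{\textit{binomial moment}} of order $\varphi$ of $\CC$ is the positive integer
\begin{equation}
B_\varphi=\sum_{i=0}^{n-\varphi}\gb{n-i}{\varphi}c_i.
\end{equation}
\end{defn}

This system is triangular, so the moments determine the weight distribution. We use the MacWilliams identity in the following form.

\begin{thm}[{\cite[Proposition 6.1]{FBG}}]
For a linear code $\CC\subseteq\Alt$ and $0\leq\varphi\leq n$,
\begin{equation}\label{eq:moments}
B_\varphi=\frac{|\CC|}{Q^\varphi}\,B'_{n-\varphi}.
\end{equation}
\end{thm}

\subsection{Bounds on the Size of a Code}

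Delsarte and Goethals \cite{DG} showed that $|\CC|\leq Q^{n-d+1}$, and $\CC$ is \textbf{\textit{MSRD}} if equality holds. They also showed that the dual of a nontrivial linear MSRD code has $d'=n-d+2$, and that for odd $t$ linear MSRD codes exist for all $1\leq d\leq n$. For even $t$ there is a stronger bound.

\begin{thm}[{\cite[Theorem 1.2]{San}}]\label{thm:san}
Let $1\leq\delta\leq n$. If every nonzero word of a linear code $\CC\subseteq\Alt$ has weight at least $\delta$, then $\CC$ has codimension at least $t(\delta-1)$ in $\Alt$.
\end{thm}

For even $t$ an MSRD code has codimension $(t-1)(d-1)$, so no nontrivial linear code is MSRD. We use Theorem \ref{thm:san} only in Section \ref{sec:class}.

\section{A Lower Bound on the Number of Weights}\label{sec:bound}

\subsection{Complementary Weights}

The idea is to compare two consecutive moments. A missing weight in the code bounds their ratio from one side, a missing weight in the dual bounds it from the other, and the two bounds are incompatible. Put
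\begin{equation}
\theta=\frac{b^2}{(b-1)^2\varepsilon}\leq\frac89.
\end{equation}

\begin{thm}\label{thm:comp}
Let $\CC\subseteq\Alt$ be a linear code, and let $w,w'\geq1$ satisfy $w+w'=n+1$. Then
\begin{equation}
c_w>(1-\sqrt\theta)\gb nw\max\left\{1,\frac{|\CC|}{Q^{n-w}}\right\}
\quad\text{or}\quad
c'_{w'}>(1-\sqrt\theta)\gb n{w'}\max\left\{1,\frac{|\CC^\perp|}{Q^{n-w'}}\right\}.
\end{equation}
In particular, $w\in S$ or $w'\in S'$.
\end{thm}

\begin{proof}
For $y>\varphi$ we have
\begin{equation}
\gb y\varphi=\frac{[\varphi+1]}{[y-\varphi]}\gb y{\varphi+1}\leq[\varphi+1]\gb y{\varphi+1}.
\end{equation}
Hence $0<B_\varphi-c_{n-\varphi}\leq[\varphi+1]B_{\varphi+1}$ for $\varphi<n$. We apply this to $\CC$ with $\varphi=n-w$ and to $\CC^\perp$ with $\varphi=n-w'$, and multiply. This gives
\begin{equation}
\left(1-\frac{c_w}{B_{n-w}}\right)\left(1-\frac{c'_{w'}}{B'_{n-w'}}\right)\leq[w][w']\,\frac{B_{w'}}{B'_{n-w'}}\cdot\frac{B'_w}{B_{n-w}}.
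\end{equation}
By \eqref{eq:moments} the last two fractions are $|\CC|/Q^{w'}$ and $Q^{w'-1}/|\CC|$. So the right hand side equals
\begin{equation}
\frac{[w][w']}{Q}<\frac{b^{n+1}}{(b-1)^2Q}=\theta,
\end{equation}
and one of the factors on the left is less than $\sqrt\theta$. By symmetry suppose it is the first, so that $c_w>(1-\sqrt\theta)B_{n-w}$. The zero word contributes $\gb nw$ to each of $B_{n-w}$ and $B'_w$. Since $B_{n-w}=|\CC|Q^{w-n}B'_w$, the result follows.
\end{proof}

The constant $1-\sqrt\theta$ tends to $1$ as $q$ grows. It cannot be replaced by $1$, since $\CC=\Alt$ has $c_w=\gb nw\prod_{i<w}(Q-b^i)$ and its dual is zero.

\begin{cor}\label{cor:bound}
Every linear code $\CC\subseteq\Alt$ has $s+s'\geq n$. If $\CC\neq\{0\}$, then $s'\geq d-1$.
\end{cor}

\begin{proof}
The sets $S$ and $\{n+1-w':w'\in S'\}$ cover $\{1,\ldots,n\}$. The second claim follows because $s\leq n-d+1$.
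\end{proof}

\begin{note}
The proof uses only \eqref{eq:moments} and nonnegativity. It therefore applies to a nonlinear code, with its distance distribution and the MacWilliams transform of that distribution \cite{DelsarteThesis} in place of the $c_i$ and $c_i'$, and $Q^n/|\CC|$ in place of $|\CC^\perp|$. It also applies to $n\times m$ matrices in the rank metric with $m\geq n$, where \eqref{eq:moments} holds with $b=q$ \cite{GY}. There $\theta\leq1$, and so the conclusion that $w\in S$ or $w'\in S'$ follows, except when $q=2$ and $m=n$.
\end{note}

\subsection{Tight Codes}

\begin{defn}
A nontrivial linear code is \textbf{\textit{tight}} if $s+s'=n$.
\end{defn}

The dual of a tight code is tight. By Theorem \ref{thm:comp}, a tight code satisfies
\begin{equation}\label{eq:wei}
w\in S\iff n+1-w\notin S'\qquad(1\leq w\leq n).
\end{equation}

\begin{exmp}\label{ex:msrd}
A nontrivial linear MSRD code has $s\leq n-d+1$ and $s'\leq n-d'+1=d-1$, so it is tight.
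\end{exmp}

\begin{exmp}\label{ex:star}
For a nonzero $x\in V$ we call $x\wedge V$ a \textbf{\textit{star}}. It has dimension $t-1$ and weight set $\{1\}$. Its dual is $\{\bA\in\Alt:\bA x=0\}$, a copy of $\mathscr{A}_{q,t-1}$. For even $t\geq4$ the dual has weight set $\{1,\ldots,n-1\}$, so both codes are tight.
\end{exmp}

\section{The $p$-adic Moments of a Tight Code}\label{sec:padic}

In Sections \ref{sec:padic} to \ref{sec:two}, $\CC$ is a tight code. We write $v$ for the $p$-adic valuation scaled so that $v(q)=1$. Each $(b)_\varphi$ is a $p$-adic unit.

The method combines Delsarte's annihilator polynomial \cite{DelsarteFour} with a comparison of valuations. Valuations play a similar part in the proof of Chebotar\"ev's theorem on the Fourier matrix in \cite{Tao}. For the related question of integral zeros of $q$-Krawtchouk polynomials, see \cite{CS}.

\subsection{Normalised Moments}

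\begin{defn}
Put $x_i=b^{n-i}$ and $S_0=S\cup\{0\}$. For a polynomial $f$ let $L(f)=\sum_{i\in S_0}c_if(x_i)$, and let
\begin{equation}
\Pi(z)=\prod_{i\in S_0}(z-x_i),\qquad N_\varphi(z)=\prod_{i=0}^{\varphi-1}(z-b^i),\qquad M_\varphi=L(N_\varphi).
\end{equation}
For $-s'\leq j\leq s$, the \textbf{\textit{normalised moments}} of $\CC$ are
\begin{equation}
u_j=\frac{M_{s-j}}{M_s},\qquad f_j=\frac{(b)_s}{(b)_{s-j}}\,u_j.
\end{equation}
\end{defn}

The functional $L$ vanishes on the multiples of $\Pi$. From the definition of the Gaussian coefficients,
\begin{equation}\label{eq:MB}
M_\varphi=(-1)^\varphi b^{\sigma_\varphi}(b)_\varphi B_\varphi\neq0.
\end{equation}
Note that $u_0=f_0=1$ and $v(f_j)=v(u_j)$.

\begin{lem}\label{lem:integral}
For $-s'\leq j\leq s$ we have
\begin{equation}\label{eq:fdual}
f_j=\varepsilon^jf'_{-j}.
\end{equation}
Moreover $v(u_j)\geq0$ for all $j$, and $v(u_j)\geq j\,v(\varepsilon)$ for $j\geq1$.
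\end{lem}

\begin{proof}
By \eqref{eq:moments}, $B_{s-j}/B_s=Q^jB'_{s'+j}/B'_{s'}$. By \eqref{eq:MB},
\begin{equation}
f_j=(-1)^jb^{\sigma_{s-j}-\sigma_s}\frac{B_{s-j}}{B_s},\qquad
f'_{-j}=(-1)^jb^{\sigma_{s'+j}-\sigma_{s'}}\frac{B'_{s'+j}}{B'_{s'}}.
\end{equation}
The first exponent of $b$ minus the second is $-(n-1)j$, which gives \eqref{eq:fdual}.

The polynomial $\Pi$ is monic of degree $s+1$ over $\mathbb{Z}$, so the remainder of $N_\varphi$ modulo $\Pi$ is an integer combination of $N_0,\ldots,N_s$. Therefore every $u_j$ is an integer combination of $u_0,\ldots,u_s$, with coefficients depending only on $S$. So $\mu=\min_jv(u_j)$ is attained at some $j_1\geq0$. Likewise $\mu'=\min_jv(u'_j)$ is attained at some $j_2\geq0$. By \eqref{eq:fdual},
\begin{equation}
\mu\geq j_1v(\varepsilon)+\mu',\qquad\mu'\geq j_2v(\varepsilon)+\mu.
\end{equation}
Since $v(\varepsilon)>0$, we get $j_1=j_2=0$ and $\mu=\mu'=0$. The last claim now follows from \eqref{eq:fdual}.
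\end{proof}

\subsection{The Size of a Tight Code}

Define the polynomial
\begin{equation}\label{eq:g}
g(z)=\frac1{M_s}\sum_{i\in S_0}c_i\frac{\Pi(z)}{z-x_i}.
\end{equation}
As a polynomial in $x$ over $\mathbb{Z}[z]$, the quotient $(\Pi(z)-\Pi(x))/(z-x)$ is monic of degree $s$. Expanding it in $N_0(x),\ldots,N_s(x)$ and applying $L$, we obtain
\begin{equation}\label{eq:gexpand}
g(z)=1+\sum_{j=1}^su_jh_j(z)\qquad\text{with }h_j\in\mathbb{Z}[z].
\end{equation}
By Lemma \ref{lem:integral}, the value of $g$ at any integer is a $p$-adic unit.

\begin{prop}\label{prop:size}
A tight code has $|\CC|=Q^s$, and for $w\in S$,
\begin{equation}\label{eq:vc}
v(c_w)=2\sum_{i\in S,\ i<w}(w-i).
\end{equation}
Furthermore $g(b^n)/g'(b^n)=R$, where
\begin{equation}\label{eq:R}
R=\frac{(b)_{s'}\prod_{w\in S}(1-b^w)}{(b)_s\prod_{w\in S'}(1-b^w)}.
\end{equation}
\end{prop}

\begin{proof}
For $w\in S_0$ let $\pi_w=\prod_{i\in S_0\setminus\{w\}}(x_w-x_i)$. Then $c_w\pi_w=M_sg(x_w)$ by \eqref{eq:g}. As $c_0=1$, it follows that $v(c_w)=v(\pi_0)-v(\pi_w)$. Since $v(x_w-x_i)=2(n-\max\{w,i\})$, this is \eqref{eq:vc}.

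Next, $M_s=\pi_0/g(b^n)$ and \eqref{eq:MB} give
\begin{equation}
B_s=\frac{b^{\iota}\prod_{w\in S}(1-b^w)}{(b)_s\,g(b^n)},\qquad\text{where }\iota=\sum_{w\in S}(n-w)-\sigma_s.
\end{equation}
The exponent $\iota$ counts the pairs $w<i\leq n$ with $w\in S$ and $i\notin S$. By \eqref{eq:wei}, the map $(w,i)\mapsto(n+1-i,n+1-w)$ is a bijection onto the corresponding pairs for $S'$. So $\iota=\iota'$, and
\begin{equation}
\frac{|\CC|}{Q^s}=\frac{B_s}{B'_{s'}}=R\,\frac{g'(b^n)}{g(b^n)}.
\end{equation}
The left hand side is a power of $q$ and the right hand side is a unit, so both equal $1$.
\end{proof}

\section{Tight Codes with a Word of Weight One}\label{sec:one}

Adding a matrix of weight one changes a weight by at most one, so it cannot carry a codeword across a missing weight. We use this to bound the number of words of weight one. The augmenting step is of the kind familiar from linear matroid matching \cite{Lovasz}.

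\begin{lem}\label{lem:lines}
Let $\mathscr{D}\subseteq\Alt$ be a linear code and let $1\leq\ell<n$. Suppose that $\mathscr{D}$ has a word of weight $\ell$ and none of weight $\ell+1$. Then its number of words of weight one is at most
\begin{equation}
[\ell]\left(q^{2\ell+1}-1\right)+h\left(q^{t-1}-q^{2\ell}\right),\qquad\text{where }h=\frac{q^\ell-1}{q-1}.
\end{equation}
\end{lem}

\begin{proof}
Let $\bA\in\mathscr{D}$ have weight $\ell$ and support $W$. If we add words of weight one to $\bA$ one at a time, the weight never exceeds $\ell$. In particular the support of each word of weight one meets $W$ nontrivially.

For $x\notin W$ let $U_x=\{u\in W:u\wedge x\in\mathscr{D}\}$. Suppose that $x_1,x_2$ are independent modulo $W$ and that $u_i\in U_{x_i}$. Then $\bA+u_1\wedge x_1+u_2\wedge x_2$ has weight at most $\ell$. In a basis of $W$ followed by $x_1,x_2$, its matrix is
\begin{equation}
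\begin{pmatrix}\bA_0&(u_1\ u_2)\\-(u_1\ u_2)^T&0\end{pmatrix}
\end{equation}
with $\bA_0$ invertible. The Schur complement must vanish, so $u_1^T\bA_0^{-1}u_2=0$. Hence $\dim U_{x_1}+\dim U_{x_2}\leq2\ell$. It follows that there is a subspace $W_1\supset W$ of dimension $2\ell+1$ such that $\dim U_x\leq\ell$ for all $x\notin W_1$.

There are $[\ell](q^{2\ell+1}-1)$ matrices of weight one with support in $W_1$. The support of any other word of weight one contains $q^2-q$ vectors $x\notin W_1$. For each of them the word is $u\wedge x$ for a unique nonzero $u\in U_x$. So there are at most $(q^t-q^{2\ell+1})(q^\ell-1)/(q^2-q)$ such words, as required.
\end{proof}

\begin{prop}\label{prop:one}
If $\CC$ is tight and $d=1$ or $d'=1$, then $t$ is even and $\CC$ or $\CC^\perp$ is a star.
\end{prop}

\begin{proof}
By symmetry let $1\in S'$, so that $n\notin S$. Put $\varrho=\max S$ and $\ell=n-\varrho\geq1$. By \eqref{eq:wei}, $\ell\in S'$ and $\ell+1\notin S'$. We have $B_1\geq[\ell]\,|\CC|$, while \eqref{eq:moments} gives $B_1=|\CC|([n]+c_1')/Q$. So
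\begin{equation}\label{eq:c1}
c_1'\geq Q[\ell]-[n].
\end{equation}
We compare this with Lemma \ref{lem:lines} for $\CC^\perp$. Using $[n]-[\ell]=q^{2\ell}[\varrho]$ and dividing by $q^{2\ell}$, we get
\begin{equation}\label{eq:compare}
[\ell]\left(q^{m-2\ell}-q\right)\leq[\varrho]+h\left(q^{t-1-2\ell}-1\right).
\end{equation}

If $t$ is odd, dividing \eqref{eq:compare} by $q^{2\varrho}-1$ gives $q[\ell]\leq h+1/(q^2-1)$. This is false, since $[\ell]\geq h\geq1$. So $t$ is even, and both exponents in \eqref{eq:compare} equal $2\varrho-1$. If $\ell\geq2$ and $\varrho\geq2$, then $h\geq3$ and
\begin{equation}
[\ell]=h\,\frac{q^\ell+1}{q+1}\geq\frac53h,\qquad q^{2\varrho-1}-q\geq\frac34q^{2\varrho-1},\qquad[\varrho]<\frac23q^{2\varrho-1}\leq\frac29hq^{2\varrho-1}.
\end{equation}
Then \eqref{eq:compare} gives $5/4\leq11/9$, which is false. So $\varrho=1$ or $\ell=1$.

If $\varrho=1$, then $S=\{1\}$. We claim that if $\ell=1$, then $S'=\{1\}$. In this case $2\notin S'$, so the words of $\CC^\perp$ of weight at most one form a subspace, of dimension $e$ say. By \eqref{eq:c1}, $q^e>Q-[n]>Q/3$, so $e\geq t-2$. Suppose that $S'$ has a second smallest element $w$. Then
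\begin{equation}
q^e=Q^{s'}-c'_w-\sum_{i>w}c'_i.
\end{equation}
By \eqref{eq:vc}, $v(c'_w)=2(w-1)\leq t-2$, and every other term on the right has larger valuation. Hence $e=t-2$ and $w=n$. So $S'=\{1,n\}$, which gives $1\notin S$ and $|\CC^\perp|=Q^2$. Now \eqref{eq:moments} for $\CC^\perp$ with $\varphi=1$ reads $[n]+[n-1]c_1'=Q[n]$. This forces $c_1'>Q-1$, contradicting $c_1'=q^{t-2}-1$. The claim follows.

So one of $\CC$ and $\CC^\perp$ has weight set $\{1\}$, and by Proposition \ref{prop:size} it has dimension $t-1$. The supports of its nonzero words are $2$-dimensional and meet pairwise. Hence they share a nonzero vector or lie in a common $3$-dimensional space. In the first case the code is a star. In the second, $t=4$ and the code is the dual of a star.
\end{proof}

\section{Tight Codes without Words of Weight One}\label{sec:two}

In this section $\CC$ is tight with $d,d'\geq2$. We put
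\begin{equation}
a=d'-1,\qquad a'=d-1.
\end{equation}
By \eqref{eq:wei}, $S$ contains $n-a+1,\ldots,n$, while $n-a\notin S_0$. Our aim is to estimate $g(b^n)/g'(b^n)$ and compare it with $R$.

\subsection{Sharper Bounds on the Normalised Moments}

\begin{lem}\label{lem:sharp}
For all $j\geq1$ for which the terms are defined,
\begin{equation}
v(f_{-j})\geq2aj,\qquad v(f_j)\geq j\left(v(\varepsilon)+2a'\right),
\end{equation}
with equality in both when $j=1$.
\end{lem}

\begin{proof}
We have $\Pi=N_aP$, where $P$ is monic of degree $e=s+1-a$ and all its roots are divisible by $b^{a+1}$. Write $N_{a+r}=N_aT_r$, so that $T_r$ is monic of degree $r$ with roots divisible by $b^a$. Substituting $z=b^a\zeta$ and dividing monic integer polynomials in $\zeta$, we find that
\begin{equation}
T_{e+j-1}\equiv\sum_{r=0}^{e-1}\alpha_rT_r\pmod P,\qquad\text{with }\alpha_r\in b^{a(e+j-1-r)}\mathbb{Z}.
\end{equation}
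Multiplying by $N_a$ and applying $L$ gives $u_{-j}=\sum_r\alpha_ru_{e-1-r}$. So $v(u_{-j})\geq2aj$ by Lemma \ref{lem:integral}.

Let $j=1$. Then $\alpha_{e-1}$ is the coefficient of $z^{e-1}$ in $T_e-P$, which is congruent to $-b^a$ modulo $b^{a+1}$. The other $\alpha_r$ are divisible by $b^{2a}$. Since $a\geq1$ and $u_0=1$, we get $v(u_{-1})=2a$.

The statements on $f_j$ follow by applying this to $\CC^\perp$ and using \eqref{eq:fdual}.
\end{proof}

\subsection{A Logarithmic Mean}

Let $\RR$ be the $p$-adically complete ring of series $\sum_{j\in\mathbb{Z}}r_jz^j$ with $r_j\in\mathbb{Z}_p$ and $r_j\to0$ as $|j|\to\infty$. The valuation of a series is the least valuation of its coefficients. For $i\geq1$ the element $z-b^i$ is a unit of $\RR$, and its inverse involves only negative powers of $z$.

The usual power series defines a homomorphism $\log$ from $1+b\RR$ to the additive group $b\RR$. Since $v(k)\leq k-1$ for every integer $k\geq1$, we have
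\begin{equation}\label{eq:log}
v\left(\log(1+\eta)-\eta\right)\geq v(\eta)+1\qquad\text{for }\eta\in b\RR.
\end{equation}

\begin{defn}
The \textbf{\textit{logarithmic mean}} $\Lambda(H)$ of $H\in1+b\RR$ is the constant term of $\log H$.
\end{defn}

This is a $p$-adic version of the logarithm of the geometric mean in Wiener--Hopf factorisation. We have $\Lambda(H_1H_2)=\Lambda(H_1)+\Lambda(H_2)$. If $H$ involves no positive powers of $z$, or no negative powers, then $\Lambda(H)$ is the logarithm of its constant term.

By Lemma \ref{lem:sharp}, the Laurent polynomial
\begin{equation}
F(z)=\sum_{j=-s'}^sf_jz^j
\end{equation}
lies in $1+b\RR$, as does $F'$. Equation \eqref{eq:fdual} says that $F(z)=F'(1/(\varepsilon z))$. So $(F-1)^k$ and $(F'-1)^k$ have the same constant term for every $k$, and
\begin{equation}\label{eq:samemean}
\Lambda(F)=\Lambda(F').
\end{equation}
The next lemma shows that this common value is close to $\log g(b^n)$, and finds the exact size of the error.

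\begin{lem}\label{lem:error}
The difference $\kappa=\log g(b^n)-\Lambda(F)$ has valuation exactly
\begin{equation}
\tau=v(\varepsilon)+2(s+d-1).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:gexpand} and Lemma \ref{lem:sharp}, $v(g-1)\geq v(\varepsilon)+2a'$. Since $n>s$, it follows that $g(b^n)\equiv g(0)\pmod{q^{\tau+1}}$. So it is enough to prove the lemma with $g(0)$ in place of $g(b^n)$.

Let
\begin{equation}
G(z)=g(z)\frac{N_{s+1}(z)}{\Pi(z)}=\frac{N_{s+1}(z)}{M_s}\sum_{i\in S_0}\frac{c_i}{z-x_i}.
\end{equation}
After cancelling $N_a$, the fraction $N_{s+1}/\Pi$ is a quotient of monic polynomials of equal degree whose roots are positive powers of $b$. So it lies in $1+b\RR$, has constant term $1$ and involves no positive powers of $z$. Therefore
\begin{equation}\label{eq:meanG}
\Lambda(G)=\log g(0).
\end{equation}

We now compare $G$ with $F$. For $x\in\{1,b,\ldots,b^n\}$ we have Newton's expansion
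\begin{equation}
\frac1{z-x}=\sum_{\varphi=0}^n\frac{N_\varphi(x)}{N_{\varphi+1}(z)},
\end{equation}
which telescopes after multiplication by $z-x$. Hence $G=\sum_ju_jN_{s+1}/N_{s+1-j}=\sum_jf_je_j$, where $e_0=1$ and, for $j\geq1$,
\begin{equation}
e_j=\prod_{i=s+1-j}^{s}\frac{z-b^i}{1-b^i},\qquad e_{-j}=\prod_{i=s+1}^{s+j}\frac{1-b^i}{z-b^i}.
\end{equation}
Write $G-F=H_++H_-$, where
\begin{equation}
H_+=\sum_{j=1}^{s}f_j\left(e_j-z^j\right),\qquad H_-=\sum_{j=1}^{s'}f_{-j}\left(e_{-j}-z^{-j}\right).
\end{equation}
We have $e_j\equiv z^j\pmod{b^{s+1-j}}$. So by Lemma \ref{lem:sharp} the $j$th term of $H_+$ has valuation at least
\begin{equation}
j\left(v(\varepsilon)+2a'\right)+2(s+1-j)=\tau+(j-1)\left(v(\varepsilon)+2a'-2\right),
\end{equation}
which is at least $\tau+1$ for $j\geq2$. Also $e_1-z=b^s(z-1)/(1-b^s)$. Thus
\begin{equation}\label{eq:Hplus}
H_+\equiv f_1b^s(z-1)\pmod{q^{\tau+1}},\qquad v(f_1b^s)=\tau.
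\end{equation}
The series $H_-$ involves only negative powers of $z$, and $v(H_-)\geq2(s+1)$.

Let $F_-=\sum_{j\leq0}f_jz^j$ and $\eta=H_-/F_-$. Then $\eta\in b\RR$ involves only negative powers of $z$, so $\Lambda(1+\eta)=0$. Since $v(F-F_-)\geq v(\varepsilon)+2a'$, we have $H_-/F\equiv\eta\pmod{q^{\tau+1}}$. Since $F\equiv1\pmod b$, we have $H_+/F\equiv H_+\pmod{q^{\tau+1}}$. Therefore
\begin{equation}
\frac GF\equiv1+\eta+H_+\equiv(1+\eta)(1+H_+)\pmod{q^{\tau+1}}.
\end{equation}
Applying $\Lambda$ and using \eqref{eq:log}, \eqref{eq:meanG} and \eqref{eq:Hplus}, we obtain
\begin{equation}
\log g(0)-\Lambda(F)\equiv-f_1b^s\pmod{q^{\tau+1}},
\end{equation}
as required.
\end{proof}

\subsection{Determining the Weight Sets}

\begin{prop}\label{prop:two}
If $\CC$ is tight and $d,d'\geq2$, then either $\CC$ is MSRD, or $n$ is even and $\CC$ is formally self-dual with $d\leq n/2$.
\end{prop}

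\begin{proof}
Both conclusions are preserved by duality, so we may assume that $s\geq s'$. By Proposition \ref{prop:size} and \eqref{eq:samemean},
\begin{equation}\label{eq:logR}
\log R=\kappa-\kappa'.
\end{equation}
Lemma \ref{lem:error} and \eqref{eq:log} then give $v(R-1)>2s'$. If $S$ and $S'$ first differed at some $w\leq s'$, then \eqref{eq:R} would give $R\equiv1\pm b^w\pmod{b^{w+1}}$, a contradiction. So $S$ and $S'$ agree on $\{1,\ldots,s'\}$. By \eqref{eq:wei} they also agree on $\{s+1,\ldots,n\}$.

For each $w\leq s'$, exactly one of $w$ and $n+1-w$ lies in $S'$, again by \eqref{eq:wei}. This accounts for all $s'$ elements of $S'$. Counting the elements of $S$, we get the disjoint union
\begin{equation}\label{eq:union}
S=S'\cup\{s'+1,\ldots,s\}.
\end{equation}
Hence $R=1$, and \eqref{eq:logR} gives $\kappa=\kappa'$. Comparing valuations by Lemma \ref{lem:error}, we find that
\begin{equation}\label{eq:balance}
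s+d=s'+d'.
\end{equation}

If $S'$ does not meet $\{1,\ldots,s'\}$, then $S=\{s'+1,\ldots,n\}$. So $|\CC|=Q^s=Q^{n-d+1}$, and $\CC$ is MSRD. Otherwise $d=d'\leq s'$. Then \eqref{eq:balance} gives $s=s'=n/2$, and \eqref{eq:union} gives $S=S'$.

It remains to show that in this last case the weight distributions agree. Put $\delta_j=u_j-u_j'$, so that $\delta_0=0$. As $S=S'$, the proof of Lemma \ref{lem:integral} shows that every $\delta_j$ is an integer combination of $\delta_1,\ldots,\delta_s$. If some $\delta_j$ were nonzero, the least valuation would therefore be attained at some $j\geq1$. This is impossible, because \eqref{eq:fdual} gives $v(\delta_j)=j\,v(\varepsilon)+v(\delta_{-j})$. So $u_j=u_j'$ for all $j$. Since also $B_s=B_s'$, the two codes have the same moments.
\end{proof}

\section{The Classification of Tight Codes}\label{sec:class}

\subsection{Even Order over Large Fields}

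For even $t$ and large $q$ we can exclude the formally self-dual codes of Proposition \ref{prop:two}. We do so by applying Theorem \ref{thm:san} on the kernel of each codeword.

\begin{prop}\label{prop:large}
Let $t$ be even and $q\geq4^{t^2}$. If $\CC\subseteq\Alt$ is a nontrivial linear code with $d'\geq2$, then $n+1-d'\in S$. In particular $\CC$ is not tight.
\end{prop}

\begin{proof}
Let $k=\dim\CC$ and $\varphi=d'-1$, so that $1\leq\varphi<n$. We first show that
\begin{equation}\label{eq:few}
c_{n-y}\leq4^{t(t-2)\varphi}q^{k-2y\varphi}\qquad\text{for }\varphi<y\leq n.
\end{equation}
Put $w=n-y$ and $r=2y\varphi$. Let $\bA\in\CC$ have weight $w$ and kernel $K$, so that $\dim K=2y$. Consider the map which restricts the words of $\CC$, as bilinear forms, to $K$. The annihilator of its image consists of the words of $\CC^\perp$ with support in $K$. These form a linear code of order $2y$ with all nonzero weights at least $\varphi+1$. By Theorem \ref{thm:san}, the restriction map has rank at least $r$. For $y=n$ this says that $k\geq r$, and \eqref{eq:few} follows.

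Now let $y<n$. The principal Pfaffians of order $2w+2$ have degree $w+1\leq n$ and vanish on the matrices of weight $w$. Their differentials at $\bA$ span the linear forms that depend only on the restriction to $K$. Indeed, the span of these Pfaffians is invariant under congruence, so we may take $\bA$ in canonical form. The nonzero differentials are then, up to sign, the entries in positions $(i,j)$ with $2w<i<j$.

Hence, as polynomials on $\CC\cong\mathbb{F}_q^k$, these Pfaffians have Jacobian rank at least $r$ at $\bA$. So some $r$ of them have a nonzero Jacobian determinant at $\bA$ with respect to some $r$ coordinates. There are at most $(2^tk)^r$ such choices. For each choice, and each of the $q^{k-r}$ values of the other coordinates, B\'ezout's theorem allows at most $n^r$ nonsingular solutions. Thus $c_w\leq(2^tkn)^rq^{k-r}$. Since $kn\leq t^3/4\leq2^t$ and $r\leq(t-2)\varphi$, this proves \eqref{eq:few}.

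From \eqref{eq:few} and $\gb y\varphi<2q^{2\varphi(y-\varphi)}$ we get
\begin{equation}
B_\varphi-c_{n-\varphi}<2n\cdot4^{t(t-2)\varphi}q^{k-2\varphi^2}<q^{k+\varphi-2\varphi^2}.
\end{equation}
On the other hand, \eqref{eq:moments} gives
\begin{equation}
B_\varphi=q^{k-(2n-1)\varphi}\gb n\varphi\geq q^{k+\varphi-2\varphi^2}.
\end{equation}
So $c_{n-\varphi}>0$. Since $d'\in S'$, this is incompatible with \eqref{eq:wei}.
\end{proof}

\subsection{MSRD Codes and Stars}

\begin{thm}\label{thm:main}
Let $\CC\subseteq\Alt$ be a nontrivial linear code with $s+s'=n$. Then $\CC$ has dimension $ms$, and one of the following holds.
\begin{enumerate}
\item[(1)] $t$ is odd and $\CC$ is MSRD.
\item[(2)] $t$ is even and $\CC$ or $\CC^\perp$ is a star.
\item[(3)] $\CC$ is formally self-dual with $2\leq d\leq n/2$, and either $t\equiv1\pmod4$, or $t\equiv0\pmod4$ and $q<4^{t^2}$.
\end{enumerate}
Conversely, every nontrivial linear code as in (1) or (2) has $s+s'=n$.
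\end{thm}

\begin{proof}
The dimension is given by Proposition \ref{prop:size}. If $d=1$ or $d'=1$, then (2) holds by Proposition \ref{prop:one}. Otherwise Proposition \ref{prop:two} applies. If $\CC$ is MSRD, then $t$ is odd by Theorem \ref{thm:san}. If not, then $n$ is even, $\CC$ is formally self-dual with $d\leq n/2$, and Proposition \ref{prop:large} gives the restriction on $q$. The converse is shown in Examples \ref{ex:msrd} and \ref{ex:star}.
\end{proof}

\begin{cor}
Let $\CC\subseteq\Alt$ be a nontrivial linear code. Suppose that its rate is not $1/2$, which is automatic if $t\equiv2,3\pmod4$, or that $t$ is even and $q\geq4^{t^2}$.
\begin{enumerate}
\item If $t$ is odd, then $s+s'\geq n+1$ unless $\CC$ is MSRD.
\item If $t$ is even, then $s+s'\geq n+1$ unless $\CC$ or $\CC^\perp$ is a star.
\end{enumerate}
The bound $n+1$ is attained for every $t\geq3$.
\end{cor}

\begin{proof}
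A formally self-dual code has rate $1/2$, so the hypotheses exclude case (3) of Theorem \ref{thm:main}. For $t\geq3$, a code of dimension one has $s+s'\leq1+n$, and it is not tight since $m>1$.
\end{proof}

We know of no code in case (3), which requires $t\geq8$. The following example shows that the MacWilliams identity, even with integrality and nonnegativity, does not rule it out.

\begin{exmp}\label{ex:formal}
Let $t$ be $8$ or $9$, so that $n=4$, and consider
\begin{equation}
(c_0,\ldots,c_4)=(c_0',\ldots,c_4')=\left(1,\ 0,\ (Q-1)(1+b^2),\ 0,\ (Q-1)(Q-b^2)\right).
\end{equation}
These are nonnegative integers with $B_0=Q^2$, $B_1=Q[4]$, $B_3=[4]$ and $B_4=1$. So they satisfy \eqref{eq:moments} with $|\CC|=Q^2$, and they have $S=S'=\{2,4\}$.
\end{exmp}

\begin{note}
In the rank metric the analogous pattern does occur. For even $n$, the $\mathbb{F}_{q^2}$-linear maps of $\mathbb{F}_{q^2}^{n/2}$ form a code of $n\times n$ matrices over $\mathbb{F}_q$ of rate $1/2$. Its dual consists of the transposes of the conjugate-linear maps, and both codes have weight set $\{2,4,\ldots,n\}$.
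\end{note}

\end{document}
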